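# Tight Worst-Case Bounds for a Savings and Multi-Exchange Heuristic for Integrated Clustering and Machine Setup in PCB Manufacturing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Integrated Clustering and Machine Setup (ICMS) model partitions $K$ circuit board jobs into clusters that share a feeder setup. Magazine, Polak and Sharma proposed a heuristic that follows a randomized savings construction with multi-exchange search. We show that its worst-case ratio is $\Theta(K^{1/3})$ when the feeder sleeves are evenly spaced, and $\Theta(K)$ when sleeve times are arbitrary. We then allow the search to move to any partition in which each new cluster draws on at most $h\ge2$ old ones. The ratios become $\Theta(1+(K/h^2)^{1/3})$ and $\Theta(1+K/h^2)$. Multi-exchanges are a special case of $h=2$, while a constant guarantee requires $h=\Omega(\sqrt K)$. The bounds assume a candidate list of fixed length in the construction, and they let the number of component types grow with $K$.

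**Keywords:** Printed circuit board assembly, product clustering, savings heuristic, very large-scale neighborhood search, worst-case analysis.

## 1. Introduction

A manufacturer of printed circuit boards (PCBs) must decide how often to reload the feederbank of a placement machine. Jobs that share a setup save reloading time, but they compete for the sleeves nearest the insertion head. ICMS asks for the grouping of jobs that minimizes setup time plus processing time. Our work concerns the quality that greedy construction and local improvement can guarantee for this problem.

Cohn, Magazine and Polak introduced ICMS and solved it by branch-and-price.[1] Norman compared clustering heuristics and genetic algorithms on a collection of test problems.[2] Magazine, Polak and Sharma proved the problem NP-hard and proposed the heuristic studied here.[3] It joins clusters by maximum savings and then applies cyclic and path exchanges, which derive from work of Thompson and Orlin[4] and of Ahuja, Orlin and Sharma.[5] The heuristic found an optimal solution to all nine test problems whose optimum was known. We know of no earlier worst-case analysis of it.

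Such analyses exist for related methods. Crama and van de Klundert showed that standard heuristics for tool management, including job grouping under a magazine capacity, have poor worst-case ratios.[6] Their setting is the closest to our Section 5. Brecklinghaus and Hougardy determined the order of the ratio of the Clarke–Wright savings heuristic for the metric traveling salesman problem.[7] Großwendt, Röglin and Schmidt analyzed greedy merging for the $k$-means objective.[8] For makespan scheduling, Schuurman and Vredeveld bounded the quality of multi-exchange local optima,[9] and Brueggemann, Hurink, Vredeveld and Woeginger treated other neighborhoods of exponential size.[10]

To ask how much a larger neighborhood could help, we define the *$h$-neighborhood*, in which each new cluster may draw on any $h$ old clusters. Table 1 gives our results. Every entry consists of an upper bound and a matching lower bound.

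| Search applied after the savings construction | Evenly spaced sleeves | Arbitrary sleeve times |
|---|---|---|
| Cyclic and path exchanges | $\Theta(K^{1/3})$ | $\Theta(K)$ |
| The full $h$-neighborhood, $h\ge2$ | $\Theta(1+(K/h^2)^{1/3})$ | $\Theta(1+K/h^2)$ |

**Table 1.** Worst-case ratios for at most $K$ jobs and a candidate list of fixed length.

The upper bounds in the first row already hold for the construction alone. Exchanges therefore improve the worst case by at most a constant factor. On evenly spaced sleeves the lower bound also survives polynomially many random restarts.

Two standard devices appear in the proofs. We sum inequalities over test moves, as in the analysis of facility location by Arya et al.[11] We also use graphs of low-degree polynomials as sets with small intersections, as in Nisan and Wigderson.[12]

Section 2 defines the model and the heuristic, and Section 3 proves the upper bounds. Section 4 constructs the worst-case instance for evenly spaced sleeves. Section 5 adapts it to general sleeve times, and Section 6 concludes.

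## 2. The Model and the Heuristic

### 2.1 Definitions and Assumptions

There are $K$ jobs, $N$ component types and $N$ sleeves. A pick from sleeve $j$ takes time $d_j$, where $0\le d_1\le\dots\le d_N$. Job $k$ requires $r_i^k\ge0$ components of type $i$ over its whole batch. For a set $S$ of jobs, let $r^S=\sum_{k\in S}r^k$.

A *setup* is a bijection $j(\cdot)$ from types to sleeves. The *processing time* $f(S)$ is the minimum of $\sum_i d_{j(i)}r_i^S$ over all setups. It is attained by the pipe organ setup, which gives faster sleeves to larger demands.[13] The function $f$ is monotone, and it is superadditive because it is a minimum of linear functions.[3]

Each setup takes time $\sigma>0$, so a partition $\mathcal P$ of the jobs into *clusters* costs
$$c(\mathcal P)=\sigma|\mathcal P|+\sum_{S\in\mathcal P}f(S).$$
We fix an optimal partition $O_1,\dots,O_L$ and write its cost as $\mathrm{OPT}=\sigma L+F^*$.

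The machine described in [3] has its head at the middle of a linear bank, with pick time proportional to distance. Accordingly, we call the sleeves *evenly spaced* if $d_{2m-1}=d_{2m}=m-\frac12$ for all $m$. In that case
$$j/4\le d_j\le j/2\quad\text{and}\quad d_{j+s}\le d_j+s\quad(s=0,1,2,\dots).\tag{1}$$

### 2.2 The Savings Heuristic and the $h$-Neighborhood

The *penalty* for joining two clusters is
$$\delta(A,B)=f(A\cup B)-f(A)-f(B).$$
A join is *profitable* if its penalty is less than $\sigma$.

The *savings heuristic* starts with one cluster per job. At each step it lists the $p$ profitable joins of least penalty, or all of them if there are fewer, breaking ties arbitrarily. It then performs a listed join chosen uniformly at random. It stops when no join is profitable, a rule that is implicit in [3]. The experiments there use $p=2$. We allow any fixed $p\ge1$.

The heuristic of [3] continues with improving cyclic and path exchanges. In such an exchange, every cluster receives at most one new job.

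For $h\ge2$, call $\mathcal P'$ an *$h$-neighbor* of $\mathcal P$ if every cluster of $\mathcal P'$ meets at most $h$ clusters of $\mathcal P$. Call $\mathcal P$ *$h$-optimal* if none of its $h$-neighbors is cheaper. The 2-neighborhood already contains all cyclic and path exchanges, all joins and splits, and all repartitions of two clusters. By *$h$-search* we mean the savings heuristic followed by improving moves until the partition is $h$-optimal. We place no limit on the time spent finding these moves.

The *worst-case ratio* of a method is the supremum of its expected cost divided by OPT, over instances with at most $K$ jobs.

### 2.3 The Cost of Sharing a Setup

On an evenly spaced bank, setups can be interleaved at a controlled cost.

**Proposition 1.** *Suppose the sleeves are evenly spaced. For disjoint sets of jobs,*
$$\delta(A,B)\le8\sqrt{f(A)f(B)},\tag{2}$$
$$f(A_1\cup\dots\cup A_m)\le2\Big(\sum_\ell\sqrt{f(A_\ell)}\Big)^2.\tag{3}$$

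**Proof.** Sets with zero processing time have no demand and may be ignored. View each optimal setup as a list of types. We give the entries numerical keys, merge the lists in order of key, and keep the first occurrence of each type.

For (2), give the $j$th entry of the list of $A$ the key $j$, and that of $B$ the key $\lambda j$. The former is pushed back by at most $j/\lambda$ places and the latter by at most $\lambda j$. By (1), their times grow by factors of at most $1+4/\lambda$ and $1+4\lambda$. Hence $\delta(A,B)\le4f(A)/\lambda+4\lambda f(B)$. Take $\lambda=\sqrt{f(A)/f(B)}$.

For (3), put $a_\ell=\sqrt{f(A_\ell)}$ and $a=\sum_\ell a_\ell$. Give the $j$th entry of list $\ell$ the key $j/a_\ell$. Its final position is at most $ja/a_\ell$, so by (1) its time grows by a factor of at most $2a/a_\ell$. The total is at most $\sum_\ell(2a/a_\ell)a_\ell^2=2a^2$. ■

Consider a partition with $n$ clusters, processing time $F$ and cost $C$ that admits no profitable join. If $n\ge2$, apply (2) to the two clusters of least processing time. This gives $\sigma\le8F/n$. Thus, for any $n$, evenly spaced sleeves give
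$$C\le\sigma+9F.\tag{4}$$

## 3. Performance Guarantees

### 3.1 The Savings Heuristic

**Proposition 2.** *Every run of the savings heuristic has cost at most $K\cdot\mathrm{OPT}$. If the sleeves are evenly spaced, its cost is at most $(11K^{1/3}+2p+1)\,\mathrm{OPT}$.*

**Proof.** By superadditivity, the initial processing time $\sum_kf(\{k\})$ is at most $F^*$. Since every step lowers the cost, the final cost $C$ is at most $\sigma K+F^*\le K\cdot\mathrm{OPT}$.

Now let the sleeves be evenly spaced. By superadditivity, (3) and the Cauchy–Schwarz inequality, every partition has processing time at most $f(O_1\cup\dots\cup O_L)\le2LF^*$. Then (4) gives
$$C\le18L\cdot\mathrm{OPT}.\tag{5}$$

For a second bound, let $\alpha(S)=\sum_{k\in S}\sqrt{f(\{k\})}$, and let $\alpha$ be its value on the set of all jobs. Then $\alpha^2\le KF^*$. By (2) and (3), $\delta(A,B)\le16\alpha(A)\alpha(B)$.

Put $m_0=2p+\lceil8\alpha/\sqrt\sigma\rceil$, and suppose there are $m>m_0$ clusters. The $p+1$ smallest values of $\alpha(S)$ are at most $\alpha/(m-p)\le2\alpha/m$. So at least $p$ joins have penalty at most $64\alpha^2/m^2<\sigma$. The heuristic therefore continues, and the join it chooses obeys this bound.

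When the number of clusters is first at most $m_0$, the penalties incurred total at most $64\alpha^2/m_0\le8\alpha\sqrt\sigma$. Later steps only lower the cost. Using $\sqrt{\sigma LF^*}\le\mathrm{OPT}/2$, we obtain
$$C\le(2p+1)\sigma+F^*+16\alpha\sqrt\sigma\le\big(2p+1+8\sqrt{K/L}\big)\mathrm{OPT}.\tag{6}$$
Finally, $\min\{18L,\,8\sqrt{K/L}\}\le(18\cdot64K)^{1/3}<11K^{1/3}$. ■

### 3.2 Locally Optimal Partitions

The next bounds do not depend on the starting solution.

**Proposition 3.** *Let $\mathcal P$ be $h$-optimal and let $\rho=c(\mathcal P)/\mathrm{OPT}$. Then $\rho\le2+2K/h^2$. If the sleeves are evenly spaced, then $\rho\le\max\{37,\,171(K/h^2)^{1/3}\}$.*

**Proof.** Let $\mathcal P$ have $n$ clusters, processing time $F$ and cost $C$. Arrange its clusters into $t=\lceil n/h\rceil$ *groups* of at most $h$ clusters. Call a nonempty intersection of the jobs of a group with some $O_\ell$ a *piece*. There are at most $tL$ pieces, and their processing times total at most $F^*$.

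*Arbitrary sleeve times.* The pieces form an $h$-neighbor, so $\rho\le t$. Cutting each $O_\ell$ into sets of at most $h$ jobs gives another $h$-neighbor, so $C\le\mathrm{OPT}+\sigma K/h$. If $\rho\ge2$, it follows that $\sigma n\le C\le2\sigma K/h$. Then $\rho\le t\le1+2K/h^2$.

*Evenly spaced sleeves.* Assume $\rho>37$. Joins are 2-neighbors, so (4) applies. It gives $F>4\,\mathrm{OPT}$ and $C\le10F$.

We first show that $n$ is large. Give each piece $Y$ the weight $\sqrt{f(Y)}$. A piece of weight at least $\sqrt\sigma$ becomes a cluster of its own, at cost at most $2f(Y)$. Within each group, pack the other pieces into new clusters, closing a cluster when its total weight $s$ reaches $\sqrt\sigma$.

A closed cluster has $\sqrt\sigma\le s<2\sqrt\sigma$. By (3), it costs at most $\sigma+2s^2\le5s\sqrt\sigma$. Each group has at most one unclosed cluster, which costs at most $\sigma+5s\sqrt\sigma$. The weights total at most $\sqrt{tLF^*}$, and the new partition is an $h$-neighbor. Hence
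$$C\le\sigma t+2F^*+5\sqrt{t\sigma LF^*}.$$
Since $\sigma t\le C/2+\sigma$, we get $\rho\le4+5\sqrt t\le9\sqrt t$. In particular $t\ge2$, so $n>h$ and $t\le2n/h$. Therefore
$$n\ge h\rho^2/162.\tag{7}$$

Next, cut the optimal clusters into $b\le L+2K/h$ *bundles* of at most $h-1$ jobs. The bundles form an $h$-neighbor, so $C\le\sigma b+F^*$. If $L\ge K/h$, this would give $\rho\le3$. Hence $b\le3K/h$.

Choose $B\in\mathcal P$ with $f(B)\le F/n$. Let $c_k$ be the processing time of job $k$ under the optimal setup of its present cluster. For a bundle $Y$, moving $Y\setminus B$ into $B$ gives an $h$-neighbor with no additional cluster. The other clusters save at least $\sum_{k\in Y\setminus B}c_k$, since they can keep their setups. By (2) and $h$-optimality,
$$\sum_{k\in Y\setminus B}c_k\le f(Y)+8\sqrt{f(Y)F/n}.$$
Summing over bundles gives
$$F/2\le F-f(B)\le F^*+8\sqrt{bF^*F/n}.$$
As $F^*<F/4$, we obtain $F\le1024\,bF^*/n$, and thus $\rho\le30720K/(hn)$. With (7), this gives $\rho^3\le171^3K/h^2$. ■

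## 4. A Worst-Case Instance for Evenly Spaced Sleeves

The jobs of our instance form an array. Its columns are good clusters, because the jobs of a column draw on a small pool of components. Any two jobs of a column, however, share only a small part of their demand. The savings heuristic builds the rows instead, and the rows are locally optimal.

### 4.1 Cells

We describe demands on a finite set of *cells* $\omega$ with rational *widths* $\mu(\omega)$. For a nonnegative rational demand function $r$, define
$$\Psi(r)=\int_0^\infty\mu\{r>u\}^2\,du=\sum_{\omega,\omega'}\mu(\omega)\mu(\omega')\min\{r(\omega),r(\omega')\}.\tag{8}$$

Choose an integer $Q$ that makes every $Q\mu(\omega)$ integral. Replace cell $\omega$ by $2Q\mu(\omega)$ component types, each with demand $r(\omega)$. Since $d_1+\dots+d_{2m}=m^2$, the pipe organ setup takes time exactly $Q^2\Psi(r)$. We may therefore work with $f(S)=\Psi(r^S)$ and multiply $\sigma$ by $Q^2$ afterwards. A further common scaling of $\sigma$ and the demands makes the demands integral.

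The *mass* of $r$ is $\sum_\omega\mu(\omega)r(\omega)$. We use two consequences of (8). First, $\Psi(r)$ is at most the mass of $r$ times the width of its support. Second, for functions with disjoint supports, $\Psi$ of the sum equals the sum of their values plus, for each pair $r,r'$, the *cross term*
$$2\sum_{\omega,\omega'}\mu(\omega)\mu(\omega')\min\{r(\omega),r'(\omega')\}.$$

We also need sets with uniform intersections. Let $s$ be a prime power, and give each point of $\mathbb F_s^m\times\mathbb F_s$ width $s^{-m}$. The whole space has width $s$. The graphs of the $s^m$ linear functionals have width 1, and any two meet in width $1/s$. We always take the least $m\ge1$ that supplies enough sets.

### 4.2 The Construction

Fix $h\ge2$. Let $q=2^J$ be a power of 4, and let $M$ be a power of 2 with $512h\le M\le q$. Put
$$\sigma=5,\qquad w=\frac1{16q},\qquad D=\lfloor q/J\rfloor.$$

**Rows, columns and blocks.** Let $\mathbb F$ be the field with $\sqrt q$ elements, and let $V=\mathbb F^2$. There is an *ordinary job* $(g,v)$ for each row $g\in\{1,\dots,n\}$ and column $v\in V$.

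Each row $g$ is assigned a polynomial $P_g$ over $\mathbb F$ of degree at most 4 with zero constant term. There are $q^2$ such polynomials. The graphs of $P_g+a$, for $a\in\mathbb F$, divide row $g$ into $\sqrt q$ *blocks* of $\sqrt q$ jobs. We use two choices of parameters.

- *Case I:* $n=q^2/M$ and the $P_g$ are distinct. Blocks from different rows then have at most four columns in common.
- *Case II,* for use in Section 5: $q\ge2^{20}$ and $M=q/2$, while $n$ and the $P_g$ are arbitrary.

**Main cells.** Let $\Lambda$ consist of the ordered pairs in $V\times V$, each of width $1/q^2$, and the points of $V$, each of width $1/q$. For $v\in V$, define a function of mass $3/q$ on $\Lambda$ by
$$\theta_v(u,u')=\mathbf 1[u=v]+\mathbf 1[u'=v],\qquad\theta_v(u)=\mathbf 1[u=v].$$
Take a space $\Omega$ of width $M$ containing sets $E_1,\dots,E_n$ of width 1, any two of which meet in width $1/M$. The *main cells* are $\Lambda\times\Omega$, with product widths. Job $(g,v)$ has demand $\theta_v(\lambda)$ on the main cell $(\lambda,\omega)$ if $\omega\in E_g$, and 0 otherwise.

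**Tag cells.** Take a separate space of width $2w$. It contains one set of width $w$ for each block, and any two of these sets meet in width $w/2$. Each ordinary job has demand 4 on the set of its block and 0 on the other tag cells. Tags will steer the early joins.

**Buffer jobs.** These will absorb the random choices of the heuristic. Define
$$\varphi(x)=(3x-x^2)^2+x^4=9x^2-6x^3+2x^4,$$
$$\Delta(x)=\varphi(2x)-2\varphi(x)=18x^2-36x^3+28x^4.$$
For $j=0,\dots,J-1$, put $x=2^j/q$. Call level $j$ *low* if $x^2<1/q$ and *high* otherwise. Set
$$T_j=\begin{cases}\Delta(x)+x/(8q)&\text{if }j\text{ is low},\\ \Delta(x)+4x^3&\text{if }j\text{ is high}.\end{cases}$$
Since $1/q\le x\le1/2$, we have
$$0<T_j<19x^2<\sigma,\qquad T_j\le\Delta(x)+2x^2.\tag{9}$$

The function $\varphi$ is convex. Moreover,
$$\varphi(3x)-\varphi(2x)-\varphi(x)-\Delta(x)=x^2(18-72x+100x^2)>5x^2.$$
Hence
$$\Delta(2x)\ge\varphi(3x)-\varphi(2x)-\varphi(x)>T_j.\tag{10}$$
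In particular, $T_0<T_1<\dots<T_{J-1}$.

For each level $j$, add $D$ pairs of *buffer jobs*. Each pair has two private cells of width 1, on which its jobs have demands $(2+T_j/2,\,2)$ and $(2,\,2+T_j/2)$. By (8), each job has processing time $8+T_j/2$, and the pair has $16+2T_j$. Joining the pair thus has penalty exactly $T_j$. The cross term between buffer jobs of different pairs is at least 16.

Let $\mathcal P_0$ be the partition into rows and buffer pairs.

### 4.3 Processing Times

The *size* of a set of ordinary jobs is its cardinality divided by $q$. For a nonempty such set $R$, let $x_g$ be the size of its part in row $g$, and put
$$X=\sum_gx_g,\qquad Z=\sum_gx_g(1-x_g),$$
$$\Phi(R)=(2X+Z)^2+(X-Z)^2=5X^2+2XZ+2Z^2.$$

Each part of $R$ has a support in the main cells. Let $\nu$ be the sum, over unordered pairs of rows, of the widths of the intersections of these supports. Let $\gamma(R)$ be the width of the support of $R$ in the tag cells. Write $f_0(R)$ and $f_1(R)$ for the values of $\Psi$ on the main demand and on the tag demand, and put $e(R)=f(R)-f_0(R)$.

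**Proposition 4.**

*(a) The main demand of $R$ is at least 1 on cells of total width at least $2X+Z-\nu$. It is at least 2 on cells of total width at least $X-Z-\nu$. Moreover $f_0(R)\ge\Phi(R)-6X\nu$, and $f_0(R)=\varphi(X)$ if $R$ lies in one row.*

*(b) Two parts of sizes $x$ and $y$ that have $zq$ columns in common contribute at most $\min\{3x,\,3y,\,3z+2xy\}/M$ to $\nu$.*

*(c) We have $0\le e(R)\le X/q$. If $R$ meets at most two rows, then $e(R)=6X\gamma(R)+f_1(R)$.*

**Proof.** (a) A part of size $x$ has main demands in $\{0,1,2\}$. The demand is positive on width $3x-x^2$ and equals 2 on width $x^2$. This gives the formula for one row.

Summed over rows, these widths are $2X+Z$ and $X-Z$. By inclusion–exclusion, taking unions loses at most $\nu$ from each sum. If $a,b\ge0$ and $b\ge a-\nu$, then $b^2\ge a^2-2a\nu$. Apply this to both widths in (8).

(b) Let $A$ and $B$ be the two sets of columns. Their supports in $\Lambda$ have widths at most $3x$ and $3y$. A cell in both supports is a point of $A\cap B$, a pair with a coordinate in $A\cap B$, or a pair in $(A\times B)\cup(B\times A)$. These cells have total width at most $3z+2xy$. The factor $1/M$ comes from the intersection in $\Omega$.

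(c) The main mass is $3X$, so the cross term between main and tag demands is at most $6X\gamma(R)\le12wX$. It equals $6X\gamma(R)$ if $R$ meets at most two rows, because main demands are then at most 4 and positive tag demands are at least 4. The tag mass is $4wqX=X/4$, so $f_1(R)\le wX/2$. Finally, $12.5w<1/q$. ■

Suppose that $R$ meets at most $h$ rows. In (b), charge each pair of rows to its smaller part. This gives
$$\nu\le\frac{3h}{M}\Big(X-\max_gx_g\Big)\le\frac3{512}\Big(X-\max_gx_g\Big).\tag{11}$$
Suppose also that $X<3/2$ and that $R$ is not a whole row. Every part other than a largest one then has size below $3/4$, so $X-\max_gx_g\le4Z$. Some part has size strictly between 0 and 1. Therefore
$$\nu\le\frac Z{24},\qquad Z\ge\frac1q\Big(1-\frac1q\Big).\tag{12}$$

### 4.4 The Rows Are Locally Optimal

**Proposition 5.** *Every $h$-neighbor of $\mathcal P_0$, other than $\mathcal P_0$ itself, is strictly more expensive.*

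**Proof.** Divide the cost of each cluster of $\mathcal P_0$ equally among its jobs. Let $\pi(S)$ be the total share of the jobs in $S$. It suffices to prove
$$\sigma+f(S)>\pi(S)\tag{13}$$
for every nonempty $S\notin\mathcal P_0$ that meets at most $h$ rows. Summing over the clusters of a neighbor then gives the result.

*Ordinary jobs only.* Let $S=R$. Since $\varphi(1)=5$, a row costs at most $10+1/q$. So $\pi(R)\le10X+X/q$. By Proposition 4,
$$\sigma+f(R)-10X\ge5(X-1)^2+2XZ-6X\nu.$$
If $X\ge3/2$, then by (11) the right side is at least $(\frac59-\frac{18}{512})X^2>X/q$. If $X<3/2$, then by (12) it is at least $\frac74XZ>X/q$.

*Buffer jobs only.* For a single job of level $j$, we have $\sigma+f=13+T_j/2$ and $\pi=10.5+T_j$. So (13) follows from $T_j<5$. For a whole pair, the two sides of (13) are equal.

A set that meets $m\ge2$ pairs saves $5(m-1)$ in setups, compared with keeping its $m$ parts separate. It incurs cross terms of at least $8m(m-1)$, which is more.

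*Both kinds.* Let $S=R\cup U$, where $U$ consists of buffer jobs. We have just seen that $\sigma+f(U)\ge\pi(U)$. The demand of $U$ is at least 2 on cells of total width at least 2. By Proposition 4(a) and (11), the cross term between $R$ and $U$ is at least $4(3X-2\nu)>11X\ge\pi(R)$. ■

### 4.5 The Savings Heuristic Builds the Rows

Call a set of ordinary jobs *regular* if its cardinality is a power of 2, and it either lies in one block or is a union of blocks of one row. Let $x=2^j/q$. We say that the heuristic is in *stage $j$* if two conditions hold:

1. The ordinary jobs form regular clusters of sizes $x$ and $2x$, and at least one has size $x$.
2. Each buffer pair forms either one cluster or two single-job clusters.

The heuristic starts in stage 0. In stage $j$, a join is *intended* if its two clusters have size $x$ and lie in the same block (for $j$ low) or in the same row (for $j$ high). An intended join creates a regular cluster. One is always available, since each block (for $j$ low) or row (for $j$ high) contains an even number of clusters of size $x$.

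**Proposition 6.** *In stage $j$, every intended join has penalty less than $T_j$. Every other join has penalty greater than $T_j$, except the joins of buffer pairs of level at most $j$.*

**Proof.** Consider first two ordinary clusters $A$ and $B$, of sizes $y$ and $y'$. Write $\delta=\delta_0+\delta_e$, where the two terms are the penalties for $f_0$ and for $e$. By Proposition 4(c) and the superadditivity of $f_1$,
$$\delta_e\ge6\big[(y+y')\gamma(A\cup B)-y\gamma(A)-y'\gamma(B)\big]\ge0.\tag{14}$$

*Intended joins.* Here $\delta_0=\Delta(x)$. If $j$ is low, the two tag demands are equal, so $\delta_e=0$. If $j$ is high, then $\delta_e\le e(A\cup B)\le2x/q\le2x^3$. In both cases $\delta<T_j$.

*Other joins of two clusters of size $x$.* Let $\tau=\max\{1/q,\,x^2\}$. We claim that clusters in different rows satisfy
$$\delta_0\ge\Delta(x)+8x^3-x\tau/6.\tag{15}$$
Compared with a set of size $2x$ in one row, $A\cup B$ has the same $X=2x$, and its $Z$ is larger by $2x^2$. So $\Phi(A\cup B)\ge\varphi(2x)+8x^3$. By Proposition 4(a), it remains to show that $12x\nu\le x\tau/6$.

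- In Case I, the clusters have at most four common columns if $j$ is low. If $j$ is high, each consists of $x\sqrt q$ blocks, so they have at most $4x^2q$ common columns. Thus $z\le4\tau$ in Proposition 4(b), and $12x\nu\le168x\tau/M\le x\tau/6$, as $M\ge1024$.
- In Case II, we use $\nu\le3x/M$ and $x\le\tau\sqrt q$. Then $12x\nu\le72x\tau/\sqrt q\le x\tau/6$.

This proves (15). If $j$ is high, an unintended join of this kind involves different rows, so $\delta>\Delta(x)+7x^3>T_j$.

If $j$ is low, the clusters lie in different blocks, so $\gamma(A\cup B)=3w/2$. By (14), $\delta_e\ge6xw=3x/(8q)$. Whether or not the rows differ, $\delta_0\ge\Delta(x)-x/(6q)$. Hence $\delta\ge\Delta(x)+5x/(24q)>T_j$.

*Joins of ordinary clusters involving size $2x$.* If the clusters lie in the same row, (10) gives $\delta_0>T_j$. If they lie in different rows, then
$$\Phi(A\cup B)-\varphi(y)-\varphi(y')=2yy'\big[(3-y)(3-y')+yy'\big]\ge10yy'.$$
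The last step holds because the bracket is bilinear and is at least 5 at the corners of $[0,1]^2$. Also, $6X\nu\le36yy'/M$. Therefore
$$\delta\ge9.9\,yy'.\tag{16}$$
Since $yy'\ge2x^2$, this exceeds $T_j$ by (9).

*Joins involving buffers.* Joining a buffer cluster to an ordinary cluster of size $y\ge x$ has penalty at least $12y$, because the latter has main mass $3y$ and main demands at most 2. This exceeds $19x^2>T_j$. Joining clusters from different buffer pairs has penalty at least 16. Joining a pair of level $i>j$ has penalty $T_i>T_j$. ■

**Proposition 7.** *The savings heuristic returns $\mathcal P_0$ with probability at least $1-Jp\exp(1-D/p)$.*

**Proof.** Call a step in stage $j$ *orderly* if it performs an intended join or joins a buffer pair of level at most $j$. If all earlier steps were orderly, stage $j$ begins with all $D$ pairs of level $j$ unjoined. While at least $p$ of these remain, every listed join has penalty at most $T_j$. By Proposition 6, the step is then orderly.

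So the first disorderly step can occur in stage $j$ only after $D-p+1$ pairs of level $j$ have been joined, with an intended join still available.

Call a step of stage $j$ *critical* if its list contains a pair of level $j$. At a critical step, all intended joins are on the list, since their penalties are smaller than $T_j$. Thus there are at most $p-1$ of them, and each is chosen with probability at least $1/p$.

Orderly steps create no new intended join within a stage. Consequently, one of the intended joins present at the first critical step must survive $D-p+1$ critical steps. This has probability at most
$$(p-1)(1-1/p)^{D-p+1}\le p\exp(1-D/p).$$
(If $D<p$, the proposition is trivial.) Now sum over the $J$ stages.

If all steps are orderly, the ordinary clusters after stage $J-1$ are the rows. Joining two rows has penalty at least $9.9$, by (16). Joining a row to a buffer cluster has penalty at least 12, and joining clusters from different buffer pairs has penalty at least 16. The only profitable joins left are those within buffer pairs, so the heuristic ends at $\mathcal P_0$. ■

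### 4.6 The Lower Bound

**Proposition 8.** *Fix $p$. For all $h\ge2$ and $K\ge2^{27}h^2$, there is an instance with evenly spaced sleeves, at most $K$ jobs, and data of size polynomial in $K$, with the following property. With probability $1-\exp(-\Omega(K^{1/3}/\log K))$, the savings heuristic returns a partition that is strictly cheaper than all its other $h$-neighbors and costs at least*
$$\frac1{2560}\Big(\frac K{h^2}\Big)^{1/3}\mathrm{OPT}.$$

**Proof.** Let $M$ be the least power of 2 with $M\ge512h$. Let $q$ be the largest power of 4 with $2q^3/M\le K$. Then $q>\frac14(KM/2)^{1/3}$. Since $512h\le M<1024h$, we get
$$q\ge K^{1/3},\qquad\frac qM\ge\frac1{512}\Big(\frac K{h^2}\Big)^{1/3}\ge1.$$
Use Case I. There are at most $q^3/M+2q\le K$ jobs. The number of cells and the common denominators of the widths and demands are polynomial in $q$.

A column has mass $3.25n/q$ and a support of width at most $(3M+\frac18)/q$. As $n=q^2/M$, its processing time is less than 10. Each column therefore costs less than 15, and each of the at most $q$ buffer pairs costs less than 31. So $\mathrm{OPT}<46q$.

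Each row costs at least 10, so $c(\mathcal P_0)\ge10q^2/M$. The ratio exceeds $q/(5M)$. Propositions 5 and 7 complete the proof. ■

Neither multi-exchange search nor $h$-search can leave this partition, even if moves of equal cost are accepted. By a union bound, polynomially many independent runs all return it with probability tending to 1. When $K/h^2$ is bounded, the trivial lower bound of 1 has the right order. Together with Propositions 2 and 3, this gives the following result.

**Corollary 1.** *For fixed $p$ and evenly spaced sleeves, the heuristic of Magazine, Polak and Sharma has worst-case ratio $\Theta(K^{1/3})$. The worst-case ratio of $h$-search is $\Theta(1+(K/h^2)^{1/3})$, uniformly in $h\ge2$.*

## 5. Arbitrary Sleeve Times

The model of [3] also allows dummy sleeves, which stand for components inserted offline. We represent them by an evenly spaced bank followed by *remote* sleeves with one common, much larger time. This departure from even spacing is enough to attain the general upper bounds of Section 3.

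**Proposition 9.** *Fix $p$ and $\eta>0$. There is a constant $\beta>0$ such that, for all $h\ge2$ and $K\ge h^2/\beta$, some instance with remote sleeves and at most $K$ jobs has the following property. With probability at least $1-\eta$, the savings heuristic returns a partition that is strictly cheaper than all its other $h$-neighbors and costs at least $\beta(K/h^2)\,\mathrm{OPT}$.*

**Proof.** Let $q$ be the least power of 4 with $q\ge\max\{2^{20},1024h\}$ and $Jp\exp(1-D/p)\le\eta$. Then $q=O(h)$, so we may choose $\beta$ small enough that $K\ge6q^2$. Use Case II with $n=\lfloor K/q\rfloor-2$. There are at most $K$ jobs, and $n\ge K/(2q)$.

Say that a set of jobs *fits* if its support has width at most $\kappa=2+2w$. Rows, columns and buffer pairs all fit. Two kinds of sets do not.

- A set containing a buffer job and a job outside its pair has width at least $2+2/q>\kappa$.
- A set of ordinary jobs that meets at most $h$ rows, has $X\ge1$, and is not a row has width at least $2X+Z-\nu$. This exceeds $\kappa$, by (11) if $X\ge3/2$ and by (12) otherwise.

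Convert the cells to component types with integral demands, choosing $Q$ so that $Q\kappa$ is an integer. Let $\bar F$ be the processing time of all jobs together on the evenly spaced bank. Replace the setup time by $\sigma=\bar F+1$. Keep the first $2Q\kappa$ sleeve times, and give every other sleeve the time $H=\max\{(K+2)\sigma,\,N\}$.

A set that fits keeps its old processing time, and any other set has processing time at least $H$. Hence a join of two fitting clusters is profitable exactly when their union fits, and in that case its penalty is unchanged.

Intended joins and joins of buffer pairs all fit. The analysis of the stages in Proposition 7 therefore still applies. Once the rows are formed, only joins of buffer pairs fit. So the heuristic returns $\mathcal P_0$ with probability at least $1-\eta$.

Consider an $h$-neighbor other than $\mathcal P_0$. If one of its clusters does not fit, it costs at least $H>c(\mathcal P_0)$. Suppose all its clusters fit. Then each buffer pair occupies at least one cluster of its own, and every ordinary cluster other than a row has fewer than $q$ jobs. The neighbor thus has more clusters than $\mathcal P_0$. Since $\sigma>\bar F$, it is more expensive.

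Finally, the columns and buffer pairs cost at most $2q\sigma+\bar F\le3q\sigma$, while $c(\mathcal P_0)\ge n\sigma$. The ratio is at least $K/(6q^2)=\Omega(K/h^2)$. ■

Taking $\eta=1/2$ and applying Propositions 2 and 3, we obtain the second column of Table 1.

**Corollary 2.** *For fixed $p$ and arbitrary sleeve times, the heuristic of Magazine, Polak and Sharma has worst-case ratio $\Theta(K)$. The worst-case ratio of $h$-search is $\Theta(1+K/h^2)$, uniformly in $h\ge2$.*

## 6. Future Directions and Conclusions

On an evenly spaced bank, the savings construction guarantees a ratio of order $K^{1/3}$, and multi-exchange search does not improve that order. No neighborhood whose new clusters each draw on a bounded number of old ones improves it either. In both settings that we studied, $h$-search has a constant guarantee exactly when $h=\Omega(\sqrt K)$.

The lower bounds are asymptotic and their constants are large, so they do not conflict with the good results reported in [3] for up to 100 jobs. They concern these heuristics and neighborhoods, and they do not rule out better polynomial-time algorithms of other kinds.

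Two questions remain. Our instances have many more component types than jobs, and the worst-case ratio as a joint function of $K$ and $N$ is not determined here. It would also be useful to treat sleeve times that grow as a power of the distance, which would cover insertion heads that accelerate as they travel.

## References

1. Cohn, A.M., M.J. Magazine and G.G. Polak, "An Optimal Algorithm for Integrating Printed Circuit Board Manufacturing Problems", M.I.T. Operations Research Center Working Paper OR 349-00.

2. Norman, S.K., "Heuristic Approaches to Batching Jobs in Printed Circuit Board Assembly", Ph.D. dissertation, University of Cincinnati, 2001.

3. Magazine, M.J., G.G. Polak and D. Sharma, "A Multi-Exchange Neighborhood Search Heuristic for an Integrated Clustering and Machine Setup Model for PCB Manufacturing", M.I.T. Operations Research Center Working Paper OR 352-01, 2001.

4. Thompson, P.M. and J.B. Orlin, "The Theory of Cyclic Transfers", M.I.T. Operations Research Center Report OR 200-89, 1989.

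5. Ahuja, R.K., J.B. Orlin and D. Sharma, "Multi-Exchange Neighborhood Structures for the Capacitated Minimum Spanning Tree Problem", *Mathematical Programming* **91** (2001), 71-97.

6. Crama, Y. and J. van de Klundert, "Worst-Case Performance of Approximation Algorithms for Tool Management Problems", *Naval Research Logistics* **46** (1999), 445-462.

7. Brecklinghaus, J. and S. Hougardy, "The Approximation Ratio of the Greedy Algorithm for the Metric Traveling Salesman Problem", *Operations Research Letters* **43** (2015), 259-261.

8. Großwendt, A., H. Röglin and M. Schmidt, "Analysis of Ward's Method", *Proceedings of the Thirtieth ACM-SIAM Symposium on Discrete Algorithms* (2019), 2939-2957.

9. Schuurman, P. and T. Vredeveld, "Performance Guarantees of Local Search for Multiprocessor Scheduling", *INFORMS Journal on Computing* **19** (2007), 52-63.

10. Brueggemann, T., J.L. Hurink, T. Vredeveld and G.J. Woeginger, "Exponential Size Neighborhoods for Makespan Minimization Scheduling", *Naval Research Logistics* **58** (2011), 795-803.

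11. Arya, V., N. Garg, R. Khandekar, A. Meyerson, K. Munagala and V. Pandit, "Local Search Heuristics for k-Median and Facility Location Problems", *SIAM Journal on Computing* **33** (2004), 544-562.

12. Nisan, N. and A. Wigderson, "Hardness vs Randomness", *Journal of Computer and System Sciences* **49** (1994), 149-167.

13. Hardy, G.H., J.E. Littlewood and G. Pólya, *Inequalities*, Second edition, Cambridge University Press, 1952.
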